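# Optimal Decomposable Approximations for Curl-Free and Divergence-Free Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator Random Fourier Features approximate a matrix-valued kernel by a sum of decomposable kernels, each a cosine times a positive semi-definite matrix. They reach uniform accuracy $\epsilon$ with about $\epsilon^{-2}$ terms. We determine how far this count can be lowered when the cosines are replaced by arbitrary scalar kernels and all terms are optimized. Every sufficiently decaying shift-invariant kernel on $\mathbb R^d$ that obeys a first-order differential constraint of rank $r$ needs at least $c\,\epsilon^{-\beta}$ terms, where $\beta=\min\{r/2,\max\{1,2r/d\}\}$. Gaussian kernels on closed differential forms attain this exponent for all $1\le r<d$. In particular, the divergence-free kernel needs $\Theta(\epsilon^{-1/2})$ terms in every dimension. The curl-free kernel needs $\Theta(\epsilon^{-(d-1)/2})$ terms for $d\le4$, and $\epsilon^{-2+2/d}$ terms up to logarithms for $d\ge5$. For the curl-free kernel in high dimension, Monte-Carlo sampling is optimal up to one logarithmic factor.

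## 1 Introduction

Multi-task regression, multivariate geostatistics and vector field learning rely on matrix-valued kernels of two rather different kinds. A *decomposable* kernel $k(x,z)A$ multiplies a scalar kernel by a fixed positive semi-definite matrix. It inherits the algorithms of the scalar case, and sums of such kernels are the standard model for correlated outputs (Álvarez et al., 2012). The *curl-free* and *divergence-free* kernels (Macêdo and Castro, 2008) instead encode a differential equation, and couple the outputs in a way that changes with the frequency.

Brault, d'Alché-Buc and Heinonen (2016) treat both kinds with Operator Random Fourier Features (ORFF), which give the approximation
$$\tilde K(x,z)=\frac1D\sum_{j=1}^D\cos\langle x-z,\omega_j\rangle\,A(\omega_j),\qquad A(\omega_j)\succeq0.\tag{1}$$
In fixed dimension, their theorem yields uniform error $\epsilon$ on a set of diameter $l$ with $D=O(\epsilon^{-2}\log(l/\epsilon))$ terms, for the decomposable, curl-free and divergence-free kernels alike.

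Each term of (1) is itself decomposable. This stays true if one changes the sampling law, uses a positive quadrature rule, learns the frequencies and the matrices, or replaces each cosine by a whole scalar kernel. We ask how few terms all these changes together can achieve. For Gaussian kernels and $l\ge\epsilon^{-1/2}$, the answer is as follows.

| Kernel | Dimension | Optimal number of terms |
|---|---|---|
| Divergence-free | $d\ge2$ | $\Theta(\epsilon^{-1/2})$ |
| Curl-free | $d=2,3,4$ | $\Theta(\epsilon^{-(d-1)/2})$ |
| Curl-free | $d\ge5$ | $\epsilon^{-2+2/d}$, up to a factor $O(\log^2(1/\epsilon))$ |

We make four contributions:

1. We prove a lower bound for kernels obeying any first-order constraint, with an exponent that depends only on the dimension and on one integer, the rank of the constraint.
2. We show that this exponent is attained for every dimension and every rank.
3. We show that approximations which keep the constraint exactly, as ORFF does, can need polynomially more terms.
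4. For the curl-free kernel we prove the lower bound $c\,d\,\epsilon^{-2+2/d}$, with $c$ independent of $d\ge4$.

Section 1.2 reviews earlier work. Section 2 defines the problem and gives examples. Section 3 states the bounds and applies them to the two vector field kernels. Section 4 draws consequences for learning, and Section 5 concludes. The appendices contain the proofs.

### 1.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $A^*$ for the transpose. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^*B)$. A *scalar kernel* is real, symmetric, continuous and positive definite in the non-strict sense. The signature of a shift-invariant kernel is $K_0(\delta)=K(x,z)$, where $\delta=x-z$.

The closed centered ball of diameter $l$ is $\mathcal C_l$, and $\mathcal C_\infty=\mathbb R^d$. Throughout, $d\ge2$. Positive constants $c,C$ may change from line to line. They may depend on the dimension, the kernel and its constraint unless they are called absolute, and they never depend on $\epsilon$ or $l$.

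### 1.2 Background

**Operator Random Fourier Features:** the construction (1) extends that of Rahimi and Recht (2007). It comes from a representation $K_0(\delta)=\mathbb E[\cos\langle\delta,\omega\rangle A(\omega)]$. For the Gaussian kernels of unit bandwidth, $\omega\sim\mathcal N(0,I_d)$ and
$$A^{curl}(\omega)=\omega\omega^*,\qquad A^{div}(\omega)=|\omega|^2I-\omega\omega^*.$$
Minh (2016) studied the choice of sampling law. Sriperumbudur and Szabó (2015) and Chamakh et al. (2020) sharpened the uniform bounds for scalar kernels and their derivatives, always at the Monte-Carlo rate $D^{-1/2}$. Lanthaler and Nelsen (2023) and Nguyen and Mücke (2026) proved learning guarantees.

Lower bounds on the dimension of a feature map can be obtained from the rank of Gram matrices (Alon, 2009; Mahabadi et al., 2026). They do not apply here, since a single decomposable term can have infinite rank.

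**Sums of decomposable kernels:** these sums are known in geostatistics as linear models of coregionalization (Genton and Kleiber, 2015). With rank-one matrices, the number of terms is the number of independent latent processes. Simpson et al. (2021) gave a density theorem for such models, without a rate. We know of no earlier lower bound on the number of terms as a function of the accuracy.

The closest constructions are turning bands (Matheron, 1973) and slicing (Hertrich et al., 2024), which place the spectrum of a kernel on finitely many lines. The exponent $d/(2d-2)$ already appears in the analysis of slicing, as a rate of quadrature on the sphere. Such estimates involve a Sobolev norm that grows with $|\delta|$, and they concern one particular family of scalar kernels.

## 2 Decomposable approximation of constrained kernels

### 2.1 Number of decomposable terms

**Definition 1.** For a kernel $K$ with values in $\mathbb R^{p\times p}$, let $Q_l(K,\epsilon)$ be the least $Q$ for which there are scalar kernels $k_1,\dots,k_Q$ on $\mathcal C_l$ and symmetric matrices $A_1,\dots,A_Q\succeq0$ with
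$$\sup_{x,z\in\mathcal C_l}\Big\|K(x,z)-\sum_{q=1}^Qk_q(x,z)A_q\Big\|\le\epsilon.\tag{2}$$

The $k_q$ need not be shift-invariant, and the sum need not obey any differential equation. Positivity is what gives each term a feature map. Without it, $p(p+1)/2$ terms would represent every kernel below exactly.

### 2.2 First-order constraints

**Definition 2 (Regular kernel).** A nonzero shift-invariant kernel is *regular* if
$$K_0(\delta)=\int\cos\langle\delta,\omega\rangle\,S(\omega)\,d\omega,\qquad\|K_0(\delta)\|\le C(1+|\delta|)^{-d-1},\tag{3}$$
where $S$ is even and integrable, and each $S(\omega)$ is real, symmetric and positive semi-definite.

**Definition 3 (Constraint and rank).** A *constraint* is a linear map $L:\mathbb R^d\to\mathbb R^{m\times p}$. A shift-invariant kernel with spectral measure $\mathcal M$ *obeys* $L$ if $L(\omega)\,d\mathcal M(\omega)=0$, that is, if its columns solve $L(\nabla)f=0$ as distributions. The *rank* of $L$ is
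$$r=\min_{v\ne0}\ \operatorname{rank}\big(\omega\mapsto L(\omega)v\big).$$

Thus a solution of the form $g(x)v$ must be constant along $r$ independent directions. The condition $r\ge1$ is the cocancellation of Van Schaftingen (2013). The same integer bounds from below the dimension of measures that solve the equation (Arroyo-Rabasa, 2020).

**Example 1 (Divergence-free kernel).** Here $L(\omega)v=\langle\omega,v\rangle$ and $r=1$.

**Example 2 (Curl-free kernel).** Here $L(\omega)v=\omega\wedge v$ and $r=d-1$.

**Example 3 (Closed forms).** Let $1\le r\le d-1$ and $s=d-r$. On the output space $\Lambda^s\mathbb R^d$, take $L(\omega)v=\omega\wedge v$. For $v\ne0$, the solutions of $\omega\wedge v=0$ form a space of dimension at most $s$, with equality for simple $v$. So the rank is $r$.

With $(e_I)$ the standard basis of $\Lambda^{s-1}\mathbb R^d$ and $\omega\sim\mathcal N(0,I_d)$, define
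$$K^{(r)}_0(\delta)=\mathbb E\big[\cos\langle\delta,\omega\rangle A^{(r)}(\omega)\big],\qquad A^{(r)}(\omega)=\sum_{I}(\omega\wedge e_I)(\omega\wedge e_I)^*.\tag{4}$$
The matrix $A^{(r)}(\omega)$ is $|\omega|^2$ times the orthogonal projector onto $\omega\wedge\Lambda^{s-1}\mathbb R^d$. This kernel is regular and obeys $L$. We have $K^{(d-1)}=K^{curl}$, and $K^{(1)}=K^{div}$ after identifying $\Lambda^{d-1}\mathbb R^d$ with $\mathbb R^d$.

## 3 Optimal number of terms for a uniform error

Define
$$\beta=\beta(d,r)=\min\Big\{\frac r2,\ \max\Big\{1,\frac{2r}d\Big\}\Big\}.\tag{5}$$

The lower bound rests on three observations.

- (i) A decomposable term obeys the constraint only if its spectrum lies on a subspace of codimension $r$. Moving the spectrum a distance $h$ away costs an error of order $h^2$, and positivity prevents these errors from cancelling. This is akin to the saturation of positive operators (Korovkin, 1960).
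- (ii) A thin neighborhood of one subspace can carry only a small part of the spectral mass.
- (iii) A measure on a set of small volume has a Fourier transform with large mean square, as in discrepancy theory (Beck, 1984).

These observations produce the three exponents in (5), in that order.

**Theorem 1 (Lower bound).** *Let $K$ be a regular kernel that obeys a constraint of rank $r\ge1$. There are $c,\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) For all $1\le l\le\infty$,*
$$Q_l(K,\epsilon)\ge c\min\{l^r,\epsilon^{-\beta}\}.$$

*(b) If (2) holds on $\mathbb R^d$ with shift-invariant $k_q$, and the sum obeys the constraint, then $Q\ge c\,\epsilon^{-\max\{1,2r/d\}}$.*

The proof is in Appendix B. The kernels of Example 3 show that neither exponent in part (a) can be improved, for any $d$ and $r$.

**Theorem 2 (Matching constructions).** *Let $1\le r\le d-1$ and $0<\epsilon\le1/2$. Then*

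*(a) $Q_\infty(K^{(r)},\epsilon)\le C\epsilon^{-r/2}$;*

*(b) $Q_l(K^{(r)},\epsilon)\le C\,(l\log(l/\epsilon))^r$ for $1\le l<\infty$;*

*(c) $Q_\infty(K^{(r)},\epsilon)\le C\epsilon^{-\max\{1,2r/d\}}\log^2(1/\epsilon)$ for $d\ge3$.*

*All three bounds are achieved with shift-invariant $k_q$ and rank-one $A_q$.*

Hence $Q_l(K^{(r)},\epsilon)$ equals $\min\{l^r,\epsilon^{-\beta}\}$ up to a power of $\log(1/\epsilon)$, for all $l\ge1$ and all small $\epsilon$. On $\mathbb R^d$ the bounds match up to constants whenever $r\le2$ or $d\le4$.

The proof is in Appendix C, and its main part is (c). We place the spectrum on random subspaces of codimension $r$, with a density that varies inside each subspace. Each batch of subspaces cancels the slowly varying part of the error left by the previous batch, and all densities stay nonnegative. The use of fresh batches to correct a residual is borrowed from the golfing scheme of Gross (2011).

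### 3.1 Application to the curl-free and divergence-free kernels

**Fixed dimension:** taking $r=1$ and $r=d-1$ gives the table of Section 1. The best error with $Q$ terms on $\mathbb R^d$ is therefore of order $Q^{-2}$ for the divergence-free kernel. For the curl-free kernel it is of order $Q^{-2}$, $Q^{-1}$ and $Q^{-2/3}$ in dimensions 2, 3 and 4, and $Q^{-d/(2d-2)}$ up to logarithms afterwards.

The proof of Theorem 2(a) only uses $\mathbb E|\omega|^2<\infty$. So the first two rows of the table also hold when the Gaussian is replaced by any twice continuously differentiable Matérn kernel.

**Cost of the exact constraint:** by Theorem 1(b), a shift-invariant approximation on $\mathbb R^d$ that is exactly divergence-free needs at least $c\,\epsilon^{-1}$ terms, the square of the optimal number. In dimension 3, an exactly curl-free one needs at least $c\,\epsilon^{-4/3}$ terms, against the optimal $\epsilon^{-1}$.

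**Dependence on the dimension:** the constants above depend on $d$. For the curl-free kernel the dependence can be made explicit.

**Theorem 3.** *There are absolute constants $c,C,\epsilon_0>0$ such that, for all $d\ge4$ and $0<\epsilon\le\epsilon_0$,*
$$c\,d\,\epsilon^{-2+2/d}\le Q_\infty(K^{curl},\epsilon)\le C\,d\,\epsilon^{-2}\log(d/\epsilon).$$

The proof is in Appendix D. The upper bound is a routine estimate for (1) multiplied by a wide Gaussian window. By comparison, the theorem of Brault et al. asks for at least order $d^2\epsilon^{-2}$ terms. When $d\ge\log(1/\epsilon)$ the lower bound is $c\,d\,\epsilon^{-2}$, so no choice of scalar kernels and matrices saves more than a logarithmic factor over sampling.

## 4 Consequences for learning with ORFF

**Feature maps:** terms of (1) with proportional matrices can be merged. An ORFF map of accuracy $\epsilon$ therefore uses at least $Q_l(K,\epsilon)$ pairwise non-proportional matrices, however many frequencies it has.

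Conversely, write $A_q=v_qv_q^*$ in Theorem 2 and replace each $k_q$ by scalar random Fourier features $\tilde\phi_q$. This gives the model
$$\tilde f(x)=\sum_{q=1}^Q\langle\tilde\phi_q(x),\theta_q\rangle\,v_q.$$
Once its $D$ scalar features are computed, a prediction costs $O(D+Qp)$ operations. The saving is in the number of output matrices, and we claim no reduction of $D$.

**Ridge regression:** with one training point $(z,y)$ and unit penalty, the ridge predictor is $x\mapsto K(x,z)(K(z,z)+I)^{-1}y$. Suppose that a kernel $\tilde K$ reproduces it within a small $\epsilon$, for all $x,z\in\mathcal C_l$ and $|y|\le1$.

Taking $x=z$ shows that $(K(z,z)+I)^{-1}$ and $(\tilde K(z,z)+I)^{-1}$ differ by at most $\epsilon$. Hence $\|\tilde K(z,z)-K(z,z)\|\le C\epsilon$, and then $\|\tilde K(x,z)-K(x,z)\|\le C\epsilon$. Our lower bounds thus apply to any sum of decomposable kernels that reproduces the predictions of $K$. They are not lower bounds on statistical risk.

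## 5 Conclusion

Under Monte-Carlo sampling, the decomposable, divergence-free and curl-free kernels share one rate. Once the terms are optimized they need, respectively, one term, $\epsilon^{-1/2}$ terms, and a number whose exponent rises to the Monte-Carlo value 2 with the dimension. For the kernels studied here, the rank of the constraint and the dimension determine the exponent. We have not removed the logarithms from Theorem 2(b,c) and Theorem 3, and we have not treated constraints of higher order.

## References

- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.
- M. Álvarez, L. Rosasco, N. Lawrence. Kernels for vector-valued functions: a review. *Found. Trends Mach. Learn.* 4, 2012.
- A. Arroyo-Rabasa. An elementary approach to the dimension of measures satisfying a first-order linear PDE constraint. *Proc. AMS* 148, 2020.
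- J. Beck. Sums of distances between points on a sphere. *Mathematika* 31, 1984.
- R. Brault, F. d'Alché-Buc, M. Heinonen. Random Fourier features for operator-valued kernels. arXiv:1605.02536, 2016.
- E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.
- L. Chamakh, E. Gobet, Z. Szabó. Orlicz random Fourier features. *JMLR* 21, 2020.
- F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
- M. Genton, W. Kleiber. Cross-covariance functions for multivariate geostatistics. *Statist. Sci.* 30, 2015.
- D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory* 57, 2011.
- J. Hertrich, T. Jahn, M. Quellmalz. Fast summation of radial kernels via QMC slicing. arXiv:2410.01316, 2024.
- P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan, 1960.
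- S. Lanthaler, N. Nelsen. Error bounds for learning with vector-valued random features. arXiv:2305.17170, 2023.
- I. Macêdo, R. Castro. Learning divergence-free and curl-free vector fields with matrix-valued kernels. IMPA report, 2008.
- S. Mahabadi, S. Silwal, T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
- G. Matheron. The intrinsic random functions and their applications. *Adv. Appl. Probab.* 5, 1973.
- H. Q. Minh. Operator-valued Bochner theorem, Fourier feature maps for operator-valued kernels, and vector-valued learning. arXiv:1608.05639, 2016.
- M. Nguyen, N. Mücke. Random features for operator-valued kernels: bridging kernel methods and neural operators. arXiv:2603.00971, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
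- F. Simpson, A. Boukouvalas, V. Cadek, E. Sarkans, N. Durrande. The Minecraft kernel. arXiv:2103.06950, 2021.
- B. Sriperumbudur, Z. Szabó. Optimal rates for random Fourier features. arXiv:1506.02155, 2015.
- R. Strichartz. $L^p$ estimates for Radon transforms in Euclidean and non-Euclidean spaces. *Duke Math. J.* 48, 1981.
- J. Van Schaftingen. Limiting Sobolev inequalities for vector fields and canceling linear differential operators. *JEMS* 15, 2013.

## A Reminder on three classical tools

**Bernstein's inequality in a Hilbert space** (Pinelis, 1994). Let $X_1,\dots,X_M$ be independent copies of a random element $X$ of a separable Hilbert space, with $\|X\|\le U$ and $\mathbb E\|X\|^2\le v^2$. With probability at least $1-2e^{-t}$,
$$\Big\|\mathbb EX-\frac1M\sum_mX_m\Big\|\le C\Big(v\sqrt{t/M}+Ut/M\Big),\tag{6}$$
where $C$ is absolute.

For the other two tools, let $d\ge3$ and let $\nu$ be the uniform probability on the unit sphere $\mathbb S\subset\mathbb R^d$. The spherical harmonics of degree $j$ form a space of dimension $d_j\le C(1+j)^{d-2}$.

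**Localized filters** (Dai and Xu, 2013, Section 2.6). Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For an integer $n\ge1$, let $\Psi$ multiply the harmonics of degree $j$ by $\vartheta(j/n)$. Its kernel is a polynomial in $\langle u,u'\rangle$ of degree at most $2n$, and
$$|\Psi(u,u')|\le Cn^{d-1}(1+n|u-u'|)^{-d}.\tag{7}$$

**The spherical Radon transform** (see Strichartz, 1981). Let $V$ be a uniform random subspace of dimension $s=d-r$, let $\nu_V$ be the uniform probability on $V\cap\mathbb S$, and put $\mathcal Rf(V)=\int f\,d\nu_V$. Then $\mathcal R$ is a contraction between the $L^2$ spaces, and $\mathcal R^*\mathcal R$ multiplies the harmonics of degree $j$ by
$$0\le\lambda_j\le C(1+j)^{1-s}.\tag{8}$$

To check (8), note that rotation invariance and the addition formula give $\lambda_j=\mathbb EP_j(t)$. Here $P_j$ is the Gegenbauer polynomial of $\mathbb S$ with $P_j(1)=1$, and $t$ is one coordinate of a uniform unit vector in $\mathbb R^s$. Odd degrees give zero. For even degrees,
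$$P_{2i}(t)={}_2F_1\big(-i,\,i+\tfrac{d-2}2;\,\tfrac{d-1}2;\,1-t^2\big),\qquad\mathbb E(1-t^2)^a=\frac{(\frac{s-1}2)_a}{(\frac s2)_a}.$$
The Pfaff–Saalschütz formula then gives
$$\lambda_{2i}=\frac{(\frac12)_i(\frac r2)_i}{(\frac s2)_i(\frac{d-1}2)_i},$$
which has order $(1+i)^{1-s}$.

## B Proof of the lower bound

Assume (2). Discard zero terms and rescale so that $\operatorname{tr}A_q=1$.

Since $Q_\infty\ge Q_l$, we may take $l<\infty$ in part (a). Put $\eta=\epsilon+l^{-2}$. We may assume that $\eta$ is smaller than any fixed constant. Otherwise $l$ is bounded, and the claim follows from $Q\ge1$, which holds for $\epsilon<\|K_0(0)\|$.

### B.1 Reduction to shift-invariant terms

Fix a smooth real function $w$ supported in the interior of $\mathcal C_1$, with $\int w^2=1$. Put $w_l(x)=l^{-d/2}w(x/l)$ and
$$\bar k_q(x-z)=\int w_l(x+a)\,k_q(x+a,z+a)\,w_l(z+a)\,da,\qquad\bar K=\sum_q\bar k_qA_q.$$
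The integral depends only on $x-z$. It is continuous, and it is positive definite because it is an integral of positive definite kernels.

Let $W(\delta)=\int w(a+\delta)w(a)\,da$. Then $|W|\le1$ and
$$1-W(\delta)=\tfrac12\|w(\cdot+\delta)-w\|_{L^2}^2\le C|\delta|^2.$$
By (2) and Cauchy–Schwarz, $\|\bar K(\delta)-W(\delta/l)K_0(\delta)\|\le\epsilon$. With (3), this gives for all $\delta\in\mathbb R^d$
$$\|\bar K(\delta)-K_0(\delta)\|\le\epsilon+Cl^{-2},\qquad\|\bar K(\delta)\|\le\|K_0(\delta)\|+\epsilon.\tag{9}$$

By Bochner's theorem, $\bar k_q$ is the Fourier transform of a finite symmetric measure $\mu_q\ge0$. Put $\tau=\sum_q\mu_q$. Its Fourier transform is $\operatorname{tr}\bar K$, so $\tau(\mathbb R^d)\le C$.

### B.2 The spectrum stays close to $Q$ subspaces

Let $v_q$ be a leading unit eigenvector of $A_q$, so that $A_q\succeq v_qv_q^*/p$. The $r$-th singular value of $\omega\mapsto L(\omega)v$ is continuous and positive on $\{|v|=1\}$, hence bounded below. Let $V_q$ be the orthogonal complement of the first $r$ right singular vectors for $v=v_q$. Then
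$$\operatorname{tr}\big(L(\omega)A_qL(\omega)^*\big)\ge c\operatorname{dist}(\omega,V_q)^2.$$

Put $\chi(\omega)=e^{-|\omega|^2/2}$ and $T(\omega)=\chi(\omega)L(\omega)^*L(\omega)$. This is an even Schwartz function, so $T(\omega)=\int\cos\langle\delta,\omega\rangle\check T(\delta)\,d\delta$ with $\check T$ integrable. The constraint gives $\int\langle\check T,K_0\rangle\,d\delta=\int\langle T,S\rangle\,d\omega=0$. Therefore
$$c\sum_q\int\chi\operatorname{dist}(\cdot,V_q)^2\,d\mu_q\le\sum_q\int\langle T,A_q\rangle\,d\mu_q=\int\langle\check T,\bar K-K_0\rangle\,d\delta\le C\eta.\tag{10}$$

In the same way, $\int\chi\,d\tau\ge m_0-C\eta\ge3m_0/4$, where $m_0=\int\chi\operatorname{tr}S>0$. Choose a constant $\rho$ with $e^{-\rho^2/2}\tau(\mathbb R^d)\le m_0/4$, and define
$$U_q=\{\omega:\ |\omega|\le\rho,\ \operatorname{dist}(\omega,V_q)\le h\}.$$
By (10) and Markov's inequality, there is a constant $C_1$ such that
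$$\tau\Big(\bigcup_qU_q\Big)\ge\sum_q\mu_q(U_q)\ge m_0/4\qquad\text{whenever }C_1\sqrt\eta\le h\le1.\tag{11}$$

### B.3 Bounding the mass near one subspace

Let $\xi$ be a centered Gaussian vector with covariance $I$ on $V_q$ and $h^{-2}I$ on $V_q^\perp$. Its density is at most $h^r$. Its characteristic function is positive everywhere and at least $c$ on $U_q$. By (9) and the integrability of $K_0$,
$$c\,\tau(U_q)\le\mathbb E\operatorname{tr}\bar K(\xi)\le C(h^r+\epsilon).$$
Sum over $q$, take $h=C_1\sqrt\eta$ and use (11):
$$Q\ge c\min\{\eta^{-r/2},\epsilon^{-1}\}.\tag{12}$$

### B.4 Bounding the mean square

Each $U_q$ meets at most $Ch^{r-d}$ cubes of a grid of side $h$. By (11) and Cauchy–Schwarz, the squares of the $\tau$-masses of all cubes sum to at least $c\,h^{d-r}/Q$.

Now take $\xi\sim\mathcal N(0,h^{-2}I_d)$, whose density is at most $h^d$. Since $K_0$ is square integrable, (9) gives
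$$\frac{c\,h^{d-r}}Q\le\iint e^{-|\omega-\omega'|^2/(2h^2)}\,d\tau(\omega)\,d\tau(\omega')=\mathbb E\big(\operatorname{tr}\bar K(\xi)\big)^2\le C(h^d+\epsilon^2).$$
With $h=\max\{C_1\sqrt\eta,\epsilon^{2/d}\}$ we obtain
$$Q\ge c\min\{\eta^{-r/2},\epsilon^{-2r/d}\}.\tag{13}$$

Since $\eta^{-r/2}\ge c\min\{l^r,\epsilon^{-r/2}\}$, the larger of (12) and (13) proves part (a).

In part (b), take $\bar k_q=k_q$, so that (9) holds with $l=\infty$. The left side of (10) vanishes because the sum obeys the constraint. Hence (11) holds for every $h\in(0,1]$. Take $h=\epsilon^{1/r}$ in B.3 and $h=\epsilon^{2/d}$ in B.4. ∎

## C Proof of the upper bounds

Write $K=K^{(r)}$ and $s=d-r$. It suffices to reach error $C\epsilon$ and then rescale $\epsilon$.

### C.1 Rounding the output direction: part (a)

We use the classical approximation of a ball by an inscribed polytope (Bronshtein and Ivanov, 1975). Let $\{v_q\}$ be an $h$-net of the unit sphere of $\mathbb R^{r+1}$ with at most $Ch^{-r}$ points, and put $a=1-h^2/2$. Every unit vector has inner product at least $a$ with some $v_q$. So the convex hull of the net contains the ball of radius $a$.

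A triangulation of this hull gives measurable convex weights with $au=\sum_qw_q(u)v_q$ for every unit vector $u$. Then
$$\sum_qw_q(u)v_qv_q^*=a^2uu^*+\Sigma,\qquad\Sigma\succeq0,\quad\operatorname{tr}\Sigma=1-a^2\le h^2.$$
The left side is therefore within $h^2$ of $uu^*$.

For each $I$ in (4), the vector $y=\omega\wedge e_I$ lies in a fixed space of dimension $r+1$. Take a net in that space and replace $yy^*$ by $|y|^2\sum_qw_q(y/|y|)v_qv_q^*$. This produces $Ch^{-r}$ terms, with scalar kernels
$$\mathbb E\big[|y|^2w_q(y/|y|)\cos\langle\delta,\omega\rangle\big].$$
The total error is at most $Ch^2\,\mathbb E|\omega|^2$ for every $\delta$. Take $h=\sqrt\epsilon$. ∎

### C.2 Cubature on a bounded domain: part (b)

Fix $I$. Use one prime for the $r+1$ coordinates outside $I$ and two primes for the others. Up to an isometry of the output space, the $I$-th summand of $K_0$ is
$$e^{-|\delta''|^2/2}\,\mathbb E_u\big[\phi_0(\langle\delta',u\rangle)uu^*\big],\qquad\phi_0(t)=\mathbb E\big[|\omega'|^2\cos(|\omega'|t)\big],$$
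where $u$ is uniform on the unit sphere of $\mathbb R^{r+1}$.

The function $\phi_0$ is positive definite, entire, and bounded on the strip $|\operatorname{Im}t|\le1$. Its Chebyshev series on $[-l,l]$, truncated at degree $n$, therefore has error at most $Cl(1+1/l)^{-n}$. This is at most $\epsilon$ for some $n\le Cl\log(l/\epsilon)$.

By Carathéodory's theorem, some probability measure on at most $Cn^r$ points of the sphere integrates all polynomials of degree at most $n+2$ exactly. Using it in place of $\mathbb E_u$ changes the summand by at most $2\epsilon$ for $|\delta|\le l$. Summing over $I$ proves (b). ∎

### C.3 A Gaussian window

**Lemma 1.** *Let $\tilde K$ be a sum of $Q$ shift-invariant decomposable kernels, with $\|\tilde K(\delta)-K_0(\delta)\|\le\gamma$ for $|\delta|\le1/\epsilon$, where $\epsilon\le1$. Then $e^{-\epsilon|\delta|^2}\tilde K(\delta)$ is also such a sum, and its error on $\mathbb R^d$ is at most*
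$$\gamma+\epsilon\Big(2\|K_0(0)\|+\sup_\delta|\delta|^2\|K_0(\delta)\|\Big).$$

*Proof.* Products of scalar kernels are scalar kernels. Multiplying $K_0$ by the window changes it by at most $\epsilon|\delta|^2\|K_0(\delta)\|$. For $|\delta|>1/\epsilon$, the window is at most $e^{-1/\epsilon}\le\epsilon$, while
$$\|\tilde K(\delta)-K_0(\delta)\|\le\|\tilde K(0)\|+\|K_0(0)\|\le2\|K_0(0)\|+\gamma.\qquad∎$$

### C.4 Weighted subspaces

We now prove part (c), with the notation of Appendix A. Let $\mathrm{Sym}$ be the Euclidean space of symmetric operators on $\Lambda^s\mathbb R^d$. Norms of $\mathrm{Sym}$-valued functions are taken with respect to $\|\cdot\|_F$.

For a subspace $V$ with orthonormal basis $u_1,\dots,u_s$, let $A_V$ be the rank-one projector onto $u_1\wedge\dots\wedge u_s$. Draw $V$ uniformly and then $u\sim\nu_V$. Equivalently, $u\sim\nu$, and $V$ is spanned by $u$ and a uniform $(s-1)$-dimensional subspace of $u^\perp$. Invariance under sign changes and permutations of a basis of $u^\perp$ gives
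$$\mathbb E[A_V\mid u]=A^{(r)}(u)\Big/\binom{d-1}{s-1}.$$

Put $\phi(t)=\binom{d-1}{s-1}\mathbb E[|\omega|^2\cos(|\omega|t)]$. Up to a constant, this is the Fourier transform of $|\rho|^{d+1}e^{-\rho^2/2}$. Hence $\phi$ is positive definite, and $\phi,\phi'\in L^2\cap L^\infty$.

A *weight* is a continuous function $g(u,V)$ on the pairs with $u\in V\cap\mathbb S$. Define
$$k_{g,V}(\delta)=\int g(u,V)\phi(\langle\delta,u\rangle)\,d\nu_V(u),\qquad K[g]=\mathbb E_V[k_{g,V}A_V].$$
Polar coordinates give $K[1]=K_0$. If $g\ge0$, then $k_{g,V}$ is a scalar kernel.

**Realizing a matrix function by a weight.** Define $T_u:\mathrm{Sym}\to\mathrm{Sym}$ by $T_uB=\mathbb E[\langle B,A_V\rangle A_V\mid u]$. It is positive semi-definite, with range $\operatorname{span}\{A_V:u\in V\}$. Let $T_u^+$ be its pseudo-inverse and $\Pi_u=T_uT_u^+$ the projector onto its range.

Rotations conjugate these operators into one another. So they depend smoothly on $u$, and the operator norm $\kappa$ of $T_u^+$ is constant. We will use
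$$\Pi_uA_V=A_V\quad(u\in V),\qquad\mathbb E\big[\langle T_u^+B,A_V\rangle A_V\mid u\big]=\Pi_uB.\tag{14}$$

**Test functions.** Set
$$n=\big\lceil\epsilon^{-\max\{1/r,\,2/d\}}\big\rceil,\qquad\zeta=(n^{-s}+n^{-r})^{1/2}.$$
Then $n\ge2$ and $\zeta n^{-r/2}\le n^{-d/2}+n^{-r}\le2\epsilon$. Let $\mathcal N$ be an $\epsilon$-net of the ball $|\delta|\le1/\epsilon$, with at most $n^C$ points. For $\delta\in\mathcal N$ and $B$ in an orthonormal basis of $\mathrm{Sym}$, put
$$F(u)=\phi(\langle\delta,u\rangle)\,\Pi_uB,\qquad H=F-\Psi F.$$
We call these $H$ the *test functions*. They satisfy
$$\|H\|_\infty\le C,\qquad\|H\|_{L^2}^2\le C/n,\qquad\|\mathcal RH\|_{L^2}^2\le Cn^{-s}.\tag{15}$$

The first bound follows from (7). For the second, one coordinate of $u\sim\nu$ has a bounded density because $d\ge3$. So $\|F\|_{L^2}^2\le C/(1+|\delta|)$ and $\|\nabla F\|_{L^2}^2\le C(1+|\delta|)$. The operator $I-\Psi$ has multipliers in $[0,1]$ and annihilates the degrees up to $n$. Hence $\|H\|_{L^2}$ is at most both $\|F\|_{L^2}$ and $\|\nabla F\|_{L^2}/n$, and we multiply these two bounds. The third bound then follows from (8).

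Define a seminorm on weights by
$$[g]=\max_H\Big(\mathbb E_V\Big(\int g(u,V)\langle H(u),A_V\rangle\,d\nu_V(u)\Big)^2\Big)^{1/2}.$$
By (15), $[1]\le C\zeta$.

### C.5 One batch of subspaces

**Lemma 2.** *For every weight $g$ there are subspaces $V_1,\dots,V_M$, with $M\le Cn^r\log n$, and a weight $g'$ with the following properties. Writing $\hat K=\frac1M\sum_mk_{g,V_m}A_{V_m}$,*

*(i) $\|g'\|_\infty\le\frac14\|g\|_\infty$;*

*(ii) $[g']\le C\zeta\|g\|_\infty$;*

*(iii) $\|K[g](\delta)-\hat K(\delta)-K[g'](\delta)\|\le C\big([g]+\zeta\|g\|_\infty\big)n^{-r/2}$ for all $\delta\in\mathcal N$.*

*Proof.* By homogeneity, assume $\|g\|_\infty=1$. Take $t=C_2\log n$ and $M=\lceil C_3n^rt\rceil$, with $C_2,C_3\ge1$ chosen below, and draw the $V_m$ independently. For a function $X_V$ of $V$, write $\Delta X=\mathbb EX_V-\frac1M\sum_mX_{V_m}$. By (6), with probability at least $1-2n^{-C_2}$,
$$\|\Delta X\|\le C\,C_3^{-1/2}\big(v\,n^{-r/2}+Un^{-r}\big).\tag{16}$$
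We apply (16) at most $n^C$ times. For $C_2$ large, all the applications hold together with positive probability.

Define
$$X_V(x)=A_V\int\Psi(x,u)g(u,V)\,d\nu_V(u),\qquad G=\Delta X,\qquad g'(u,V)=\langle T_u^+G(u),A_V\rangle.$$
Then $\|X_V(x)\|_F\le b_V(x)$, where $b_V(x)=\int|\Psi(x,u)|\,d\nu_V(u)$. A ball of radius $a$ has $\nu_V$-measure at most $Ca^{s-1}$, and $\mathbb E\nu_V=\nu$. Thus (7) gives
$$b_V(x)\le Cn^r,\qquad\mathbb E_Vb_V(x)\le C,\qquad\int b_V\,d\nu\le C.\tag{17}$$

*Proof of (i).* For fixed $x$, (17) allows $U=Cn^r$ and $v^2=Cn^r$ in (16). So $\|G(x)\|_F\le CC_3^{-1/2}$ on a geodesic $1/(4n)$-net of $\mathbb S$.

On each great circle, $G$ is a trigonometric polynomial of degree at most $2n$. By Bernstein's inequality for derivatives it is $2n\|G\|_\infty$-Lipschitz. Hence $\|G\|_\infty$ is at most twice its maximum on the net. Choose $C_3$ so that $\kappa\|G\|_\infty\le1/4$.

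*Proof of (ii).* Fix a test function $H$ and write $f(u)=\|H(u)\|_F$. As an element of $L^2$ in a second uniform subspace $V'$, the function $\int g'(u,V')\langle H(u),A_{V'}\rangle\,d\nu_{V'}(u)$ equals $\Delta Z$, where
$$Z_V(V')=\int\langle T_u^+X_V(u),A_{V'}\rangle\langle H(u),A_{V'}\rangle\,d\nu_{V'}(u),\qquad|Z_V|\le\kappa\,\mathcal R(b_Vf).$$
By (15) and (17), $\|Z_V\|_{L^2}^2\le C\int b_V^2\,d\nu\le Cn^r$. We may therefore take $U=Cn^{r/2}$.

For the second moment, Cauchy–Schwarz gives
$$\mathbb E\|Z_V\|_{L^2}^2\le\kappa^2\,\mathbb E_{V,V'}\big[\mathcal R(b_Vf^2)(V')\cdot\mathcal Rb_V(V')\big].$$
The last expectation is a positive, rotation-invariant linear functional of $f^2$. It therefore equals $\Gamma\int f^2d\nu$, where $\Gamma=\mathbb E_{V,V'}(\mathcal Rb_V(V'))^2$.

Let $m_j$ be the multipliers of the zonal kernel $|\Psi(u,u')|$. By (7), $|m_j|\le C$ and
$$\sum_jd_jm_j^2=\iint\Psi^2\,d\nu\,d\nu\le Cn^{d-1}.$$
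Now $\mathcal Rb_V(V')=\iint|\Psi|\,d\nu_V\,d\nu_{V'}$. Expanding $|\Psi|$ in spherical harmonics and using (8),
$$\Gamma=\sum_jd_jm_j^2\lambda_j^2\le C\sum_{j\le n}(1+j)^{d-2s}+Cn^{2-2s}n^{d-1}\le Cn(1+n^{r-s}).$$
Since $\int f^2d\nu\le C/n$, we may take $v^2=C(1+n^{r-s})=Cn^r\zeta^2$. Then (16) gives $\|\Delta Z\|_{L^2}\le C(\zeta+n^{-r/2})\le C\zeta$.

*Proof of (iii).* Let $N$ be the $\mathrm{Sym}$-valued measure $\Delta\big(g(u,V)A_V\,\nu_V(du)\big)$ on $\mathbb S$, so that $G=\Psi N$. Fix $\delta$ and $B$, with the corresponding $F$ and $H$. The two identities in (14) give
$$\big\langle K[g](\delta)-\hat K(\delta),B\big\rangle=\int\langle F,dN\rangle,$$
$$\big\langle K[g'](\delta),B\big\rangle=\int\langle F,G\rangle\,d\nu=\int\langle\Psi F,dN\rangle.$$
Their difference is $\int\langle H,dN\rangle=\Delta\int g\langle H,A_V\rangle\,d\nu_V$. Apply (16) with $v=[g]$ and $U=C$, and use $n^{-r}\le\zeta n^{-r/2}$. ∎

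### C.6 Iteration: part (c)

Start with $g_1=1/2$. Given $g_i$, let $\hat K_i$ and $g_i'$ be supplied by Lemma 2, and set
$$g_{i+1}=2^{-i-1}+g_i'.$$
If $\|g_i\|_\infty\le2^{1-i}$, then (i) gives $\|g_i'\|_\infty\le2^{-i-1}$. By induction, $0\le g_i\le2^{1-i}$ for all $i$. So each $\hat K_i$ is a sum of $M$ decomposable kernels.

Property (ii) and $[1]\le C\zeta$ give $[g_i]\le C2^{-i}\zeta$. By (iii), on $\mathcal N$,
$$\hat K_i=K[g_i]-K[g_{i+1}]+2^{-i-1}K_0+O(2^{-i}\epsilon).$$
Sum over $i\le J=\lceil\log_2(1/\epsilon)\rceil$. Since $K[g_1]=K_0/2$,
$$\sum_{i=1}^J\hat K_i=(1-2^{-J-1})K_0-K[g_{J+1}]+O(\epsilon)=K_0+O(\epsilon)\quad\text{on }\mathcal N.$$

Both $K_0$ and the sum are $C$-Lipschitz, because $\phi'$ is bounded and $\sum_i\|g_i\|_\infty\le2$. The estimate therefore holds for all $|\delta|\le1/\epsilon$. Lemma 1 then gives an approximation with error $C\epsilon$ on $\mathbb R^d$. Its number of terms is
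$$JM\le Cn^r\log^2(1/\epsilon)\le C\epsilon^{-\max\{1,2r/d\}}\log^2(1/\epsilon).\qquad∎$$

## D Dependence on the dimension for the curl-free kernel

All constants in this appendix are absolute. We have $K_0(\delta)=(I-\delta\delta^*)e^{-|\delta|^2/2}$, so $\|K_0(\delta)\|\le2e^{-|\delta|^2/4}$.

### D.1 Lower bound

Theorem 1 covers any bounded range of dimensions $d\ge4$. So assume $d\ge d_0$, for a large absolute $d_0\ge8$.

Apply B.1 with $l$ so large that the first error in (9) is at most $2\epsilon$, and rename $2\epsilon$ as $\epsilon$. We obtain $\bar K=\sum_q\bar k_qA_q$, with $\operatorname{tr}A_q=1$, spectral measures $\mu_q$, and $\|\bar K-K_0\|\le\epsilon$ everywhere.

Let $m$ be the measure $\mu_q(d\omega)/d$ on pairs $(q,\omega)$. Put $t=|\omega|^2/d$, and let $\pi$ be the probability with density $t$ relative to $\mathcal N(0,I_d)$. Under $\pi$, $|\omega|^2$ has the law $\chi^2_{d+2}$, so $\int(t-1)^2d\pi\le C/d$.

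**Radial localization.** For $a\ge0$, the function $e^{-at}$ is a Gaussian characteristic function in $\omega$. Since $|\operatorname{tr}(\bar K-K_0)|\le d\epsilon$,
$$\Big|\int e^{-at}dm-\int e^{-at}d\pi\Big|\le\epsilon.\tag{18}$$
Using $a=0,1,2$, we see that $m$ has mass at least $1-\epsilon$ and that
$$\int(e^{-t}-e^{-1})^2dm\le C(\epsilon+1/d).\tag{19}$$

**Angular localization.** For a standard Gaussian vector $y$,
$$e^{-t}\,\frac{\omega\omega^*}d=\frac12\,\mathbb E\Big[(I-yy^*)\cos\big\langle\sqrt{2/d}\;y,\omega\big\rangle\Big].$$
The expected trace norm of $I-yy^*$ is at most $2d$. Pairing this identity with the spectral measures of $\bar K/d$ and $K_0/d$ gives
$$\Big|\int e^{-t}\frac{\langle A_q\omega,\omega\rangle}d\,dm-\int te^{-t}d\pi\Big|\le\epsilon.$$

For $a=\sqrt\epsilon\le1/2$ we also have
$$te^{-t}\le\frac{e^{-(1-a)t}-e^{-t}}a\le te^{-t}+2a.$$
Thus (18) gives $\int te^{-t}dm\le\int te^{-t}d\pi+4\sqrt\epsilon$. With $\theta=(|\omega|^2-\langle A_q\omega,\omega\rangle)/d\ge0$, we conclude that
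$$\int e^{-t}\theta\,dm\le5\sqrt\epsilon.\tag{20}$$

By (19), (20) and Markov's inequality, there is a set $\mathcal G$ of pairs with $m(\mathcal G)\ge1/2$ on which
$$|t-1|\le C\sqrt{\epsilon+1/d}\le\tfrac12,\qquad\theta\le C\sqrt\epsilon\le\tfrac14.$$

Let $\mathcal G_q$ be a nonempty section of $\mathcal G$, and let $v_q$ be a leading unit eigenvector of $A_q$. Since $\theta\ge(1-\|A_q\|)t$, we have $\|A_q\|\ge1/2$. The other eigenvalues of $A_q$ are at most $1/2$, so $\operatorname{dist}(\omega,\mathbb Rv_q)^2\le2d\theta$. Also $\big||\omega|-\sqrt d\big|\le C(\sqrt{d\epsilon}+1)$ on $\mathcal G_q$. Hence $\mathcal G_q$ lies within $C\epsilon^{1/4}\sqrt d$ of two segments of $\mathbb Rv_q$, each of length $C$.

**Mean square.** Define $R>0$ by $1+R^2=\epsilon^{-4/d}$. The quantity $d(\epsilon^{-4/d}-1)$ decreases with $d$, so $dR^2\le8\epsilon^{-1/2}$ and $\epsilon^{1/4}\sqrt d\le3/R$. We can therefore partition $\mathcal G_q$ into at most $C(1+R)\le C\epsilon^{-2/d}$ sets of diameter at most $C/R$.

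For $\xi\sim\mathcal N(0,R^2I)$,
$$\mathbb E[\bar k_q(\xi)\bar k_{q'}(\xi)]=\iint e^{-R^2|\omega-\omega'|^2/2}\,d\mu_q(\omega)\,d\mu_{q'}(\omega')\ge0.$$
For $q=q'$, Cauchy–Schwarz over the partition bounds this below by $c\,\epsilon^{2/d}\mu_q(\mathcal G_q)^2$.

All products $\langle A_q,A_{q'}\rangle$ are nonnegative, and $\|A_q\|_F^2\ge1/4$ when $\mathcal G_q$ is nonempty. Since $\sum_q\mu_q(\mathcal G_q)\ge d/2$,
$$\mathbb E\|\bar K(\xi)\|_F^2\ge c\,\epsilon^{2/d}\sum_q\mu_q(\mathcal G_q)^2\ge c\,\epsilon^{2/d}d^2/Q.$$
On the other hand,
$$\mathbb E\|\bar K(\xi)\|_F^2\le d\,\mathbb E\big(2e^{-|\xi|^2/4}+\epsilon\big)^2\le d\big(8(1+R^2)^{-d/2}+2\epsilon^2\big)=10\,d\epsilon^2.$$
Together these give $Q\ge c\,d\,\epsilon^{-2+2/d}$.

### D.2 Upper bound

Take (1) with $D=\lceil C_4\,d\,\epsilon^{-2}\log(d/\epsilon)\rceil$ standard Gaussian frequencies. For fixed $\delta$ and a unit vector $y$, the variable $\cos\langle\delta,\omega\rangle\langle y,\omega\rangle^2$ is subexponential with an absolute constant. By the scalar Bernstein inequality, its empirical mean deviates from its expectation by more than $\epsilon$ with probability at most $2e^{-cD\epsilon^2}$.

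Let $y$ range over a $1/4$-net of the sphere. Let $\delta$ range over an $\epsilon/\sqrt{dD}$-net of the ball $|\delta|\le1/\epsilon$ that contains $0$. There are at most $(C\sqrt{dD}/\epsilon^2)^d$ pairs. For $C_4$ large, with probability at least $3/4$ we have $\|\tilde K(\delta)-K_0(\delta)\|\le2\epsilon$ on the whole net. By Markov's inequality, $\max_j|\omega_j|^2\le4dD$ with probability at least $3/4$ as well.

On both events, $\tilde K$ has Lipschitz constant at most $\max_j|\omega_j|\,\|\tilde K(0)\|\le C\sqrt{dD}$, and $K_0$ is $C$-Lipschitz. The error is therefore at most $C\epsilon$ for all $|\delta|\le1/\epsilon$. Lemma 1 and a rescaling of $\epsilon$ complete the proof of Theorem 3. ∎
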